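# On the Exact Basis Pursuit Threshold in Fourier and Hadamard Pairs of Bases

Claude

*Autonomous unpublished manuscript*

**Abstract—** Feuer and Nemirovski used Hadamard matrices of order $2^{2r-1}$ to show that the Elad–Bruckstein (EB) sparsity bound cannot be raised for all pairs of orthonormal bases at once. We find the exact bound for each pair formed by the spikes and the characters of a finite abelian group of order $N$, which covers all discrete Fourier and Walsh–Hadamard matrices. For $L\le\sqrt N$, $l_1$ minimization recovers every representation with at most $L$ terms if and only if $L<(\sqrt2-0.5)\sqrt N+\min_{d\mid N}(d-\sqrt{N/2})^2/d$. For these pairs, the EB constant $\sqrt2-0.5$ can therefore be replaced by $1$ when $N$ is a prime or a power of $4$, and for almost all $N$.

**Index Terms—** Basis pursuit, dictionary, Dirac comb, Kneser's theorem, sparse representation.

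## I. INTRODUCTION

Feuer and Nemirovski [1], following Donoho and Huo [2] and Elad and Bruckstein (EB) [3], studied when the sparsest representation of a signal in two bases can be found by convex minimization. For unitary matrices $\Phi,\Psi\in\mathbb C^{N\times N}$ and a signal $S\in\mathbb C^N$, the problems to be compared are

$$(P_0)\qquad \text{Minimize } \|\gamma\|_0\quad\text{subject to}\quad S=[\Phi,\Psi]\gamma$$

and

$$(P_1)\qquad \text{Minimize } \|\gamma\|_1\quad\text{subject to}\quad S=[\Phi,\Psi]\gamma,$$

where $\|\gamma\|_0$ counts nonzero entries. For a positive integer $L$, we call the problems *equivalent at level $L$* if every $\gamma$ with $\|\gamma\|_0\le L$ is the unique solution of both for $S=[\Phi,\Psi]\gamma$. Equivalence at one level implies equivalence at all lower levels. The known bounds are expressed through the coherence $M=\max_{i,j}|\langle\phi_i,\psi_j\rangle|$.

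*Theorem 1 ([3], [1]):* A representation with fewer than $1/M$ nonzero entries is the unique solution of $(P_0)$. The problems $(P_0)$ and $(P_1)$ are equivalent at level $L$ whenever

$$L<\frac{\sqrt2-0.5}{M}.\tag{1}$$

For the identity and the normalized Hadamard matrix of order $N=2^{2r-1}$, condition (1) is also necessary.

Thus the constant $\sqrt2-0.5\approx0.914$ is the best one valid for all pairs. For a given pair, however, Theorem 1 generally leaves undecided the levels between $0.914/M$ and $1/M$. This is so even for the spikes and sinusoids of [2], and for Hadamard matrices of order $4^r$.

Dragotti and Lu [4] adapted the example of [1] to the discrete Fourier transform (DFT). They also reached and passed the level $\sqrt N$ for the DFT, by replacing $(P_1)$ with an algorithm based on Prony's method. Kuppinger, Durisi, and Bölcskei [5] refined (1) for large $M$. Bandeira, Lewis, and Mixon [6] used a discrete Gaussian to show that stable $l_1$ recovery for the DFT is limited to $O(\sqrt N)$ terms in every dimension. These results do not say whether $(P_1)$ can succeed throughout the undecided range.

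We settle this range for the following class. Let $G$ be an abelian group of order $N$. The *Fourier pair of $G$* consists of $\Phi=I$ and the matrix $\Psi$ with entries $\chi(g)/\sqrt N$, where $g\in G$ and $\chi$ runs over the characters of $G$. Its coherence is $1/\sqrt N$. The group $\mathbb Z_N$ gives the DFT, products of cyclic groups give multidimensional DFTs, and $\mathbb Z_2^k$ gives the Hadamard matrices, including those of [1].

We will prove that, for every Fourier pair and every $L\le\sqrt N$, equivalence at level $L$ holds if and only if

$$L<B(N):=(\sqrt2-0.5)\sqrt N+\min_{d\mid N}\frac{\big(d-\sqrt{N/2}\big)^2}{d}.\tag{2}$$

In the dimensions treated in [1] the last term is zero. For almost all $N$ it is large enough to close the whole gap in Theorem 1.

The necessity of (2) comes from Dirac combs, as in [1] and [2]. The new part is sufficiency: we show that the large entries of any null vector responsible for a failure below $\sqrt N$ form exactly a coset of a subgroup. This is in the spirit of the theorems of Saeki [7] on idempotents of small norm and of Fournier [8] on near-extremizers of Young's inequality. The idea of applying an addition theorem to the sets on which a Fourier transform is large goes back to Yudin [9].

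## II. MAIN RESULT

Our starting point is the null space criterion. As in [1], let $S_L(x)$ be the sum of the $L$ largest moduli of the entries of $x$.

*Proposition 2 ([1, Proposition 2], [10, Ch. 4]):* The problems $(P_0)$ and $(P_1)$ are equivalent at level $L$ if and only if $S_L(x)<\frac12\|x\|_1$ for every $x\ne0$ with $[\Phi,\Psi]x=0$.

For a function $v=\sum_\chi\alpha_\chi\chi$ on $G$, write $\|v\|_A=\sum_\chi|\alpha_\chi|$. This norm is submultiplicative and dominates $\max|v|$. A *coset* is a translate of any subgroup, $E_C$ denotes the average over a set $C$, and $y_+=\max\{y,0\}$. We need three properties of functions of norm one. The first is a form of the classical triangle inequality for positive definite functions.

*Proposition 3:* Let $\|v\|_A=1$ and $f=|v|$. Let $C$ and $C'$ be cosets, possibly equal, of a subgroup $H$.

(a) For all $a,b,c\in G$,
$$\sqrt{1-f(a-b+c)}\le\sqrt{1-f(a)}+\sqrt{1-f(b)}+\sqrt{1-f(c)}.$$

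(b) $E_Cf^2+E_{C'}f^2\le1+\min_{C'}f^2$.

(c) If $0<t<1$ and $E_Cf^2>(1+t^2)/2$, then $|f(g)-f(g')|\le1-t$ whenever $g-g'\in H$.

*Proof:* (a) Draw a character $\chi$ with probability $|\alpha_\chi|$. Choose constants $\epsilon_g$ of modulus one with $\epsilon_gv(g)=f(g)$, and set $U_g=\epsilon_g\chi(g)\alpha_\chi/|\alpha_\chi|$. Then $|U_g|=1$ and $\mathbb EU_g=f(g)$, so $\mathbb E|1-U_g|^2=2(1-f(g))$.

The product $W=U_a\overline{U_b}U_c$ equals $U_{a-b+c}$ times a constant of modulus one. Hence $\mathbb E|1-W|^2\ge2(1-f(a-b+c))$. Since $|1-W|\le|1-U_a|+|1-U_b|+|1-U_c|$, Minkowski's inequality gives the claim.

(b) Write $f^2=v\bar v=F_0+F_1$, where $F_0$ collects the characters that are trivial on $H$. Then $\|F_0\|_A+\|F_1\|_A\le1$ and $F_0(g)=E_{g+H}f^2$. Thus $E_Cf^2\le\|F_0\|_A$, and for $g\in C'$ we have $E_{C'}f^2-f(g)^2=-F_1(g)\le\|F_1\|_A$. Add these two inequalities.

(c) Write $v=\sum_jv_j$, grouping the characters by their restrictions to $H$. Each $|v_j|$ is constant on the cosets of $H$, and the $v_j$ are orthogonal on $C$. Put $\rho_j=\|v_j\|_A$, so that $\sum_j\rho_j=1$, and let $\rho_1$ be the largest. Then

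$$\frac{1+t^2}{2}<E_Cf^2\le\sum_j\rho_j^2\le\min\Big\{\rho_1,\ \frac{1+(2\rho_1-1)^2}{2}\Big\}.$$

It follows that $\rho_1>\frac12$, and then that $2\rho_1-1>t$. Therefore $f$ differs from $|v_1|$ by at most $1-\rho_1<(1-t)/2$ everywhere. ∎

We also use Kneser's theorem [11, Ch. 4]: if $A_1,\dots,A_k$ are nonempty subsets of $G$, $A=A_1+\dots+A_k$, and $K=\{g:A+g=A\}$, then

$$|A|\ge\sum_{i=1}^k|A_i+K|-(k-1)|K|.\tag{3}$$

*Proposition 4:* Let $C$ be a coset with $n$ elements. Let $X,Y\subseteq C$ be nonempty, and suppose that $C$ is the smallest coset containing $X$.

(a) $|Y+X-X|\ge\min\{n,|Y|+|X|\}$.

(b) If $X'\subseteq X$ lies in a coset $C'\subsetneq C$, then $|Y+X|\ge\min\{n,|Y|+|X'|\}$.

*Proof:* After a translation, $C$ is a subgroup. Let $K\subseteq C$ be the stabilizer of the sumset in question. If $K=C$, the sumset has $n$ elements. Otherwise $X$ meets at least two cosets of $K$, so $|X+K|\ge2|K|$.

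For (a), inequality (3) gives the lower bound $|Y|+2|X+K|-2|K|\ge|Y|+|X|$.

For (b), it is enough by (3) to show that $|X'|\le|X+K|-|K|$. Let $C'$ be a coset of $H'$. If $K\subseteq H'$, a point of $X\setminus C'$ supplies a coset of $K$ in $X+K$ that misses $X'$. If $K\not\subseteq H'$, then $C'$ contains at most half of each coset of $K$, so $|X'|\le\frac12|X+K|\le|X+K|-|K|$. ∎

Next we introduce the function that will detect a failure of $(P_1)$. For $\frac12<t<1$ and $0\le y\le1$, put

$$s=\frac{3t-1}{1-t},\qquad \omega=\frac{1-t}{2t-1},\qquad y_0=\frac{2t^2}{3t-1},$$

$$\ell(y)=2t-1-s(1-y)=s(y-y_0),$$

$$p(y)=\frac{2t}{1-t}(y-t)_+-y=\max\{\ell(y),-y\}.$$

Thus $p(y)=\ell(y)$ for $y\ge t$ and $p(y)=-y$ for $y\le t$. Moreover, $p(y)>0$ exactly when $y>y_0$, and $y_0>t$. Direct computation gives

$$s\omega\ge2,\qquad \frac1s+\frac2{s\omega}=1,\qquad (2t-1)(1+2\omega)=1,$$

and $\omega\le1$ when $t\ge\frac23$. The identity

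$$2y^2-1-t^2-4(y-y_0)=2(1-y)^2+\frac{3(1-t)^3}{3t-1}$$

shows that

$$\ell(y)\le\frac s4\,(2y^2-1-t^2).\tag{4}$$

Let $f$ be as in Proposition 3, and let $a_1,a_2,a_3$ be the points $a,b,c$ in any order. Proposition 3(a) and the Cauchy–Schwarz inequality give

$$1-f(a-b+c)\le s\big(1-f(a_1)\big)+s\omega\big(1-f(a_2)\big)+s\omega\big(1-f(a_3)\big).$$

Substituting $s(1-y)=2t-1-\ell(y)$, we obtain

$$f(a-b+c)\ge\ell(f(a_1))+\omega\big[\ell(f(a_2))+\ell(f(a_3))\big].\tag{5}$$

The following proposition is the central step.

*Proposition 5:* Let $\frac23\le t<1$, $\|v\|_A=1$, and $f=|v|$. Suppose that $\sum_{g\in G}p(f(g))>0$. Then $f>t$ on the smallest coset $C$ containing $P=\{f>y_0\}$.

*Proof:* The hypothesis implies that $P$ is nonempty. List the points of $C$ as $g_1,\dots,g_n$ so that the values $f_i=f(g_i)$ are nonincreasing. Write

$$X_i=\{g_1,\dots,g_i\},\qquad z_i=\ell(f_i),\qquad p_i=p(f_i),\qquad i'=n+1-i.$$

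Suppose that $m:=f_n\le t$. We will show that $\sum_ip_i\le0$. This is a contradiction, since $p(f)\le0$ outside $C$. Put

$$\zeta=\max_i\,(z_i+z_{i'}).$$

*Case 1: $\zeta>0$.* Let $i$ attain the maximum. Since $|X_i|+|X_{i'}|>n$, the pigeonhole principle gives $X_i-g_1+X_{i'}=C$. Hence, by (5),

$$m\ge z_1+\omega\zeta.\tag{6}$$

Both $z_i$ and $z_{i'}$ exceed $-z_1\ge1-2t>-t=\ell(t)$, so $f_i,f_{i'}>t$. By monotonicity, for every $j$ at least one of $f_j,f_{j'}$ exceeds $t$. Define

$$\kappa=\frac{\zeta}{2\zeta/s+t^2-m^2},\qquad\text{so that}\qquad 0<\kappa\le\frac s2.$$

We claim that, for every $j$,

$$p_j+p_{j'}\le\kappa\,(f_j^2+f_{j'}^2-1-m^2).\tag{7}$$

First let $f_j,f_{j'}>t$. The left side of (7) is then $\sigma=z_j+z_{j'}\le\zeta$. By (4), the right side is at least $\kappa(2\sigma/s+t^2-m^2)$. This last expression minus $\sigma$ is nonincreasing in $\sigma$ and vanishes at $\sigma=\zeta$. So (7) holds.

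Otherwise we may assume $f_j>t\ge f_{j'}$. As $f_{j'}\ge m$, it suffices to prove $\kappa(1-f_j^2)\le m-z_j$. We have $1-f_j^2\le2(1-f_j)=2(2t-1-z_j)/s$. After inserting this bound and clearing the denominator of $\kappa$, it remains to check that

$$\frac{2\zeta}{s}\,(2t-1-m)\le(m-z_j)(t^2-m^2).$$

This is true because $m-z_j\ge\omega\zeta\ge2\zeta/s$ by (6), and $t^2-m^2\ge\max\{0,2t-1-m\}$.

Summing (7) over $j$ and applying Proposition 3(b) with $C'=C$, we get

$$2\sum_jp_j\le\kappa n\,(2E_Cf^2-1-m^2)\le0.$$

*Case 2: $\zeta\le0$.* Since $f_1>t\ge f_n$, we have $n\ge2$. Let $r$ be the largest index for which $X_r$ lies in a coset properly contained in $C$. Then $1\le r<|P|$, so $z^*:=z_{r+1}>0$. We split the sum as

$$\sum_ip_i=\int_0^{z^*}\Big(\#\{i:p_i>u\}-\#\{i:p_i\le-u\}\Big)\,du+\sum_{i=1}^r(z_i-z^*)-\sum_{k=1}^n(-p_k-z^*)_+.\tag{8}$$

We first show that the integrand is nonpositive. Fix $0<u<z^*$, and put

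$$j=\#\{i:z_i>u\}=\#\{i:p_i>u\},\qquad k=\#\{i:z_i>-u\}.$$

Then $k\ge j\ge r+1$. Also $j+k\le n$, for otherwise $j'\le k$ and $z_j+z_{j'}>0$. By Proposition 4(a), the subset $X_k+X_j-X_j$ of $C$ has at least $k+j$ points. By (5), at each of them $f>u+\omega(u-u)=u$. Consequently the $j$ indices $i=k+1,\dots,k+j$ satisfy both $f_i>u$ and $z_i\le-u$. They therefore satisfy $p_i\le-u$, as required.

To compare the last two sums in (8), let $I_i$, for $1\le i\le r$, be the set of indices in $\{1,\dots,n\}$ congruent to $i'$ modulo $r$. These sets are disjoint, so it is enough to show that

$$\sum_{k\in I_i}(-p_k-z^*)_+\ge z_i-z^*.\tag{9}$$

If $f_{i'}>t$, then $-p_{i'}=-z_{i'}\ge z_i$, and the term $k=i'$ alone gives (9).

Suppose that $f_{i'}\le t$. The smallest index in $I_i$ is at most $r$, and its value of $f$ exceeds $t$. Hence there are $k,k+r\in I_i$ with $f_k>t\ge f_{k+r}$. By Proposition 4(b), the subset $X_k-g_1+X_{r+1}$ of $C$ has at least $k+r$ points. Then (5) and $\omega\le1$ yield

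$$f_{k+r}\ge z_1+\omega(z_k+z^*)\ge z_1-(-z_k-z^*)_+.$$

Since $p_k=z_k$ and $p_{k+r}=-f_{k+r}$, these two indices contribute at least $z_1-z^*\ge z_i-z^*$ to the left side of (9). Thus (8) is nonpositive. ∎

We now identify the entire level set $\{f>t\}$, and extend the range of $t$.

*Proposition 6:* Let $\frac12<t<1$, $\|v\|_A=1$, and $f=|v|$. If $\sum_{g\in G}p(f(g))>0$, then $T=\{f>t\}$ is a coset.

*Proof:* Let $P=\{f>y_0\}$. Suppose that $C$ is a coset of a subgroup $H$ with $P\subseteq C\subseteq T$. Since $p(f)\le0$ outside $C$,

$$\sum_{g\in D}p(f(g))>0\qquad\text{for every set }D\supseteq C.\tag{10}$$

We first show that $T$ is then a union of cosets of $H$. By (10) and (4), $E_Cf^2>(1+t^2)/2$. Assume that a coset $C'$ of $H$ meets both $T$ and its complement. Proposition 3(c) shows that $m=\min_{C'}f$ satisfies $2t-1\le m\le t$. For $g\in C$ and $g'\in C'$ we have

$$p(f(g))+p(f(g'))\le\frac s2\big(f(g)^2+f(g')^2-1-m^2\big).$$

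Indeed, if $g'\in T$, this follows from (4). If $g'\notin T$, the left side is at most

$$\ell(f(g))-(2t-1)=-s(1-f(g))\le-\frac s2\big(1-f(g)^2\big),$$

and $f(g')\ge m$. Averaging over $g,g'$ and using Proposition 3(b) contradicts (10) for $D=C\cup C'$.

*The case $t\ge\frac23$.* By Proposition 5 there is a coset $C$ with $P\subseteq C\subseteq T$. Take a maximal one. If $T\ne C$, then $C+\delta\subseteq T$ for some $\delta\notin H$. By maximality, not all the cosets $C-j\delta$, $j\ge0$, lie in $T$. Let $k\ge0$ be the least integer with $C-(k+1)\delta\not\subseteq T$. By the preceding step, this coset is disjoint from $T$.

Write $q_j=E_{C+j\delta}\,p(f)$. Averaging (5) over $a\in C$, $b\in C+\delta$, and $c\in C-k\delta$ gives

$$-q_{-k-1}\ge q_0+\omega(q_1+q_{-k}).\tag{11}$$

If $k=0$, then $q_0+q_1>0$ by (10). Hence (11) gives $q_0+q_{-1}<0$, contrary to (10).

If $k\ge1$, the cosets $C$, $C+\delta$, $C-k\delta$, and $C-(k+1)\delta$ are distinct. To see this, note that the last one is disjoint from $T$, whereas $C-k\delta=C$ or $C-k\delta=C+\delta$ would make it equal to $C-\delta$ or $C$, respectively. Hence $q_1,q_{-k}\le0$. Now (11) and $\omega\le1$ give $q_0+q_1+q_{-k}+q_{-k-1}\le0$, again contrary to (10). Thus $T=C$.

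*The case $t<\frac23$.* Here $s<3$, and

$$y_0-\frac89=\frac{2(3t-2)^2}{9(3t-1)}\ge0.$$

Therefore $p\le(s/3)\tilde p$, where $\tilde p(y)=\max\{3(y-\frac89),-y\}$ is the function $p$ for the parameter $\frac23$. By the case already proved, $C=\{f>\frac23\}$ is a coset. It satisfies $P\subseteq C\subseteq T$, so $T$ is a union of translates of $C$. If $C'\ne C$ were one of them, then for all $g\in C$ and $g'\in C'$,

$$p(f(g))+p(f(g'))\le s\big(1+\tfrac23-2y_0\big)<0.$$

This contradicts (10). Hence $T=C$. ∎

We return to sparse representations. Put $R=\sqrt N$ and

$$\beta(d)=d+\frac N{2d}-\frac R2=(\sqrt2-0.5)R+\frac{\big(d-\sqrt{N/2}\big)^2}{d}.$$

Then $B(N)=\min_{d\mid N}\beta(d)$. Since $\beta(d)-R=(2d-R)(d-R)/(2d)$,

$$\beta(d)\le R\quad\Longleftrightarrow\quad R/2\le d\le R.\tag{12}$$

*Proposition 7:* If equivalence fails at a level $L<R$ for the Fourier pair of $G$, then $L\ge\beta(d)$ for some divisor $d$ of $N$.

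*Proof:* By Proposition 2, there is a nonzero vector $x=(v,-w)$ with $v=\Psi w$ and $S_L(x)\ge\frac12\|x\|_1$. The inverse relation $w=\Psi^*v$ expands $w$ in the characters of the dual group, which also has order $N$. We may therefore interchange the two groups if necessary, and rescale, so that

$$\|w\|_1=R,\qquad \|v\|_1=tR,\qquad 0<t\le1.$$

Then $\|v\|_A=1$ and $\|w\|_\infty\le\|v\|_1/R=t$. Put $f=|v|$ and $\Delta=\sum_g(f(g)-t)_+$. Every entry of $x$ with modulus above $t$ belongs to $v$, so $S_L(x)\le Lt+\Delta$. It follows that

$$\Delta\ge\frac{R(1+t)}2-Lt>\frac{R(1-t)}2.\tag{13}$$

On the other hand, $f\le1$ gives $(f-t)_+\le(1-t)f$, so $\Delta\le(1-t)tR$. Comparison with (13) forces $\frac12<t<1$. Also, by (13),

$$\sum_gp(f(g))=\frac{2t}{1-t}\,\Delta-tR>0.$$

By Proposition 6, $\{f>t\}$ is a coset. Its cardinality $d$ therefore divides $N$.

We have $\Delta\le d(1-t)$ and $\Delta\le tR-td$. The first bound and (13) imply $d>R/2$. If $t\ge d/R$, the same two inequalities give

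$$L\ge d+\frac R2-\frac{2d-R}{2t}\ge d+\frac R2-\frac{(2d-R)R}{2d}=\beta(d).$$

If $t\le d/R$, the second bound and (13) give

$$L\ge d+\frac R{2t}-\frac R2\ge\beta(d).$$

This proves the claim in both cases. ∎

The group structure entered this proof only in showing that $d$ divides $N$. Without that conclusion, the argument applies to any pair of bases with $R=1/M$, and minimizing $d+R^2/(2d)-R/2$ over all $d>0$ returns (1).

For the opposite direction we use two known kinds of null vectors: the combs of [1], [2] and the Gaussian of [6].

*Proposition 8:* (a) If $d\mid N$ and $d\le R$, then equivalence fails for the Fourier pair of $G$ at every level $L\ge\beta(d)$.

(b) If $G=\mathbb Z_N$ and $N$ is sufficiently large, then equivalence fails at every level $L\ge1.08R$.

*Proof:* (a) An abelian group has a subgroup $H$ of each order $d$ dividing $N$. Let $H^\perp$ be the set of the $N/d$ characters that are trivial on $H$. Then

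$$x=\Big(1_H,\ -\frac dR\,1_{H^\perp}\Big)$$

is a null vector with $\|x\|_1=d+R$. Let $j=\lceil R(R-d)/(2d)\rceil$. We have $0\le j\le N/d$ and $d+j=\lceil\beta(d)\rceil\le L$. Hence

$$S_L(x)\ge d+\frac{jd}R\ge\frac{d+R}2,$$

and Proposition 2 applies.

(b) Let $v(j)=\sum_{k\equiv j\ (\mathrm{mod}\ N)}e^{-\pi k^2/N}$. By Poisson summation, $\Psi v=v$ [6, Theorem 11], so $x=(v,-v)$ is a null vector. Take the $\lfloor0.54R\rfloor$ entries nearest to $0$ in each half of $x$. Riemann sums give $\|x\|_1=(2+o(1))R$ and

$$\frac{S_L(x)}{\|x\|_1}\ge\int_{-0.27}^{0.27}e^{-\pi u^2}\,du-o(1).$$

The integral exceeds $0.501$, as follows from $e^{-y}\ge1-y+y^2/2-y^3/6$. ∎

Propositions 7 and 8 together yield the main result.

*Theorem 9:* Consider the Fourier pair of any abelian group of order $N$, and let $B(N)$ be as in (2).

(a) For every positive integer $L\le\sqrt N$, the problems $(P_0)$ and $(P_1)$ are equivalent at level $L$ if and only if $L<B(N)$.

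(b) If $N$ has a divisor in $[\sqrt N/2,\sqrt N]$, the same criterion holds for every positive integer $L$.

(c) If $N$ has no such divisor, the problems are equivalent at every level $L\le\sqrt N$.

*Proof:* By (12), $N$ has a divisor in $[R/2,R]$ exactly when $B(N)\le R$. Thus in (a) and (b) we have $L\le R$ or $B(N)\le R$.

If $L\ge B(N)$, it follows that $B(N)\le R$. By (12), a minimizing divisor is at most $R$, and Proposition 8(a) shows that equivalence fails.

If $L<B(N)$, it follows that $L\le R$. Equality is impossible, because it would make $R$ a divisor of $N$ and give $B(N)\le\beta(R)=R$. So $L<R$, and Proposition 7 shows that equivalence holds.

This proves (a) and (b). In (c) we have $B(N)>R$, so (a) applies. ∎

The combs in Proposition 8(a) are real. Hence, for Hadamard matrices, the theorem also holds in the real setting of [1]. We note some consequences for Fourier pairs.

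1. For $N=2^{2r-1}$, the number $\sqrt{N/2}$ divides $N$, and we recover the tightness result of [1]. Along a general sequence $N\to\infty$, the first failing level is $(\sqrt2-0.5+o(1))\sqrt N$ if and only if $N$ has a divisor $(1+o(1))\sqrt{N/2}$.

2. For $N=4^r$, we have $B(N)=\sqrt N$. For the Fourier or Hadamard transform of a $256\times256$ image, the largest level of equivalence is exactly $255$, while (1) guarantees $234$.

3. For $N=3^{2r-1}$, the exact bound is $B(N)=(5\sqrt3/6-0.5)\sqrt N\approx0.943\sqrt N$.

4. For prime $N$, equivalence holds at every level $L<\sqrt N$. Part (c) applies when $N\ge5$, and $B(2),B(3)>1$.

5. Part (c) applies to a set of integers $N$ of density one. Indeed, an integer $N\le Q$ with a divisor in $[\sqrt N/2,\sqrt N]$ is a product of two integers not exceeding $2\sqrt Q$. By Erdős's multiplication table theorem (see [12]), there are only $o(Q)$ such products.

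## III. CONCLUSION

The example of Feuer and Nemirovski shows that no constant larger than $\sqrt2-0.5$ serves for every pair of bases. For the Fourier pair of each finite abelian group, we have replaced this worst-case statement by an exact criterion for all levels up to the uniqueness bound $\sqrt N$. In that range $(P_1)$ fails only if a Dirac comb makes it fail, so the answer depends only on the divisors of $N$. For primes, for powers of $4$, and for almost all $N$, $(P_1)$ finds every representation with fewer than $\sqrt N$ terms.

When $N$ has no divisor in $[\sqrt N/2,\sqrt N]$, the first failure occurs above $\sqrt N$, and we have not located it exactly. For cyclic groups of large order, Proposition 8(b) places it no higher than $\lceil1.08\sqrt N\rceil$.
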